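# Learning Intersections and Agreements of Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistently ignorant teacher behaves like a panel of experts who answer "don't know" whenever they disagree. We consider experts who are read-once formulas. One such formula is learnable with membership queries, while the intersection of three is cryptographically hard to learn. We show that the intersection of two is PAC learnable with membership queries in polynomial time, under any distribution. More generally, we learn the intersection, union and agreement of any number of read-once formulas, provided that no variable occurs in more than two of them. The resulting classes include both read-once formulas and read-twice DNF. When the experts agree on the sign of each variable, "two" can be replaced by any constant. Our algorithms do not recover the formulas. They use queries to expose part of a certificate for each example, and linear algebra to turn these parts into a span program.

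> *"Can two walk together, except they be agreed?"*
> – Amos 3:3

## 1 Introduction

Frazier, Goldman, Mishra and Pitt [8] asked which concept classes remain learnable when the teacher's knowledge has gaps. They showed that a teacher whose gaps are consistent with the class is equivalent to a unanimous vote of concepts from the class. They also showed that such a vote is learnable whenever intersections and unions of the concepts are. For a constant number of decision trees or automata this settles the matter, because those classes are closed under both operations.

Read-once formulas have neither closure property. Two of them can arrange the same variables in unrelated trees, with unrelated signs. A negative answer about their intersection does not say which formula is false, and a change made to examine one formula may falsify the other. With three formulas these effects make learning cryptographically hard [4].

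This paper contributes (1) a technique for learning from partly observed certificates; (2) a polynomial-time algorithm for two read-once formulas, and for any number of them that share each variable at most twice; and (3) an algorithm for any constant amount of sharing when signs are consistent.

**The Model:** A *read-once formula* is a constant, or a binary tree of AND and OR gates whose leaves are literals on distinct variables. Let $F$ be a finite nonempty set of read-once formulas over $n$ variables. We call its members *experts*.

**Definition 1** *The functions $\mathrm{Intersect}_F$ and $\mathrm{Union}_F$ are the conjunction and the disjunction of the experts. The function $\mathrm{Agree}_F$ takes the common value of the experts when they all agree, and the value "?" otherwise.*

**Definition 2** *The* load *of $F$ is the largest number of experts in which any one variable occurs. The set $F$ is* sign-consistent *if no variable occurs negated in one expert and unnegated in another.*

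A PAC-MEMB learner receives labeled examples from an arbitrary unknown distribution, and may ask for the label of any point. With probability at least $1-\delta$ it must output an efficiently evaluable hypothesis with error at most $\epsilon$. For agreements, "?" is a label that must be predicted like any other. The learner is not told the trees, the signs, or which experts use which variables.

The following reduction is from [8].

**Lemma 1** *If intersections of sets of load at most $k$ are PAC-MEMB learnable in polynomial time, then so are their unions and agreements. The same holds for sign-consistent sets of load at most $k$.*

**Proof:** Negating every expert preserves load and sign-consistency, so De Morgan's laws give a learner for unions. Reading "?" as 0 turns $\mathrm{Agree}_F$ into $\mathrm{Intersect}_F$, and reading it as 1 turns it into $\mathrm{Union}_F$. Learn both with parameters $\epsilon/2$ and $\delta/2$. Together they determine $\mathrm{Agree}_F$. □

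**General techniques:** In a read-once formula, a certificate of truth and a certificate of falsity have exactly one leaf in common. This gives a bilinear equation for each pair of a positive and a negative example. Queries may be unable to reveal either certificate in full. However, if the common leaf is always revealed on one side or the other, the equations become linear. Any solution, related to the true formula or not, yields a short hypothesis consistent with the sample.

**Positive results:** Our main result (Theorem 9 and Corollary 10) is that intersections, unions and agreements of load two are PAC-MEMB learnable in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. The number and depth of the experts are unrestricted, and the positive region need not be samplable. For sign-consistent sets of load $k$, we learn the intersection exactly in time $n^{O(k)}$ (Theorem 4).

**Negative results:** The bound of two is best possible under standard cryptographic assumptions. It follows from work of Angluin and Kharitonov [4] that load three is hard, already for agreements of four experts. Load two is hard if the experts may use a three-input equality gate.

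We do not settle agreements of three unrestricted experts, exact learning at load two, or general read-twice formulas, in which the two occurrences of a variable may meet below the top gate.

## 2 Related Work

Angluin, Hellerstein and Karpinski [3] gave a polynomial-time algorithm for learning one read-once formula with membership and equivalence queries. Bshouty, Hancock and Hellerstein [7] extended it to larger sets of gates. Membership queries are essential, since without them read-once formulas are as hard as general formulas [17], and hence cryptographically hard [18].

Angluin and Kharitonov [4] showed that formulas with three occurrences of each variable are hard even with membership queries. For two occurrences, Hancock [13] and Aizenstein and Pitt [1] gave algorithms for DNF, and Pillaipakkamnatt and Raghavan [19] gave a proper exact algorithm for that class. A read-twice DNF is a union of load two whose experts are monomials. Within the PAC-MEMB model, our theorem replaces these monomials by arbitrary read-once formulas. We know of no earlier polynomial-time algorithm for the intersection of two read-once formulas, even monotone ones.

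Algorithms for ordered decision diagrams [10] and multiplicity automata [5] can combine a constant number of functions that have small width in a common, known variable order. Two read-once formulas need not have such an order. In the arithmetic setting there are reconstruction algorithms for a read-once formula [21] and identity tests for sums of read-once programs [11]. The latter cancel one summand by taking linear combinations of restrictions, which does not remove a factor from an intersection.

Several of our tools are classical. The fact that a minterm and a maxterm of a read-once function meet exactly once is part of a characterization due to Gurvich [12] and to Karchmer, Linial, Newman, Saks and Wigderson [15]. Span programs are due to Karchmer and Wigderson [16]. Lemma 3 below is their standard description by inner products; see Razborov [20] and Gál [9]. Learning by taking the span of the examples goes back at least to Helmbold, Sloan and Warmuth [14], and discovering signs as they are needed comes from [3]. The new step is to obtain the vectors of a span program from membership queries when the formulas mask one another.

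## 3 Positive Results for Learning Agreements

By Lemma 1 it suffices to learn $h=\mathrm{Intersect}_F$. We first describe the certificates and hypotheses we use. We then treat the sign-consistent case, where whole certificates can be observed, and finally the case of load two.

### 3.1 A General Technique for Building Hypotheses

For a point $z$ and a literal $\ell$, let $z[\ell]$ be $z$ with the variable of $\ell$ set to make $\ell$ true. Define $z[S]$ in the same way for a set $S$ of literals on distinct variables. We use three terms throughout.

- An expert *owns* $\ell$ if $\ell$ is one of its leaves.
- The literal $\ell$ is *needed* at $z$ if $h(z)=1$ and $h(z[\bar\ell])=0$.
- The literal $\ell$ *repairs* $z$ if $h(z)=0$ and $h(z[\ell])=1$.

**Definition 3** *A* 1-tree *of a nonconstant read-once formula is obtained by starting at the root and keeping both children of each AND gate reached and one child of each OR gate reached. A* 0-tree *is defined dually. Two leaves are* conjoined *if their lowest common ancestor is an AND gate, and* disjoined *otherwise.*

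In set operations we identify these trees with their sets of leaves. A 1-tree is *true at $z$* if all its leaves are, in which case all its nodes evaluate to 1. Dually, a 0-tree may be *false at $z$*. A formula is true at $z$ exactly when it has a 1-tree true at $z$, and false exactly when it has a 0-tree false at $z$.

**Lemma 2** *Let $f$ be a nonconstant read-once formula.*

*(a) Each 1-tree and each 0-tree have exactly one common leaf.*

*(b) The leaves of a 1-tree are pairwise conjoined. The leaves of a 0-tree are pairwise disjoined.*

*(c) If $f(z[\ell])=1$ and $f(z[\bar\ell])=0$, then $\ell$ is a leaf of $f$. It lies on every 1-tree true at $z[\ell]$ and on every 0-tree false at $z[\bar\ell]$.*

*(d) Suppose that $f(z)=1$, and that $S$ is a set of pairwise conjoined leaves, each lying on some 1-tree true at $z$. Then a single 1-tree true at $z$ contains $S$.*

**Proof:** At a gate common to a 1-tree and a 0-tree, one tree keeps both children and the other keeps one. The common nodes therefore form a path from the root to a leaf, which proves (a). Part (b) is immediate.

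For (c), a 1-tree true at $z[\ell]$ that avoided $\ell$ would remain true at $z[\bar\ell]$. The argument for 0-trees is dual.

For (d), build the tree from the root through nodes true at $z$. At an OR gate, at most one child has a member of $S$ among its leaves. If there is such a child, it is true at $z$ and we keep it. Otherwise we keep any true child. □

In particular, if $\ell$ repairs $z$, then every expert false at $z$ owns $\ell$.

All linear algebra below is over $\mathbb F_2$. Our hypotheses are built from the following form of span program.

**Definition 4** *A* separator *consists of a finite index set $J$, a literal labeling each index, and an affine subspace $W\subseteq\mathbb F_2^J$. It accepts $z$ if some vector of $W$ vanishes at all indices whose labels are false at $z$.*

A separator can be evaluated by Gaussian elimination and written down in $O(|J|^2+|J|\log n)$ bits.

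**Lemma 3** *Let $X$ be a nonempty set of points. For each $x\in X$, let $p(x)\in\mathbb F_2^J$ be supported on indices whose labels are true at $x$. Let $W$ be the affine hull of these vectors. Then the resulting separator accepts all of $X$. It rejects every $y$ for which there is a vector $q(y)$, supported on indices whose labels are false at $y$, such that*
$$\langle p(x),q(y)\rangle=1\quad\text{for all }x\in X.$$

**Proof:** The vector $p(x)$ witnesses the acceptance of $x$. Every vector of $W$ has inner product 1 with $q(y)$, whereas a vector witnessing the acceptance of $y$ would have support disjoint from that of $q(y)$. □

### 3.2 Learning Agreements of Sign-consistent Experts

We begin with a simple use of the same idea, with the roles of positive and negative examples exchanged.

**Theorem 4** *If $F$ is sign-consistent and has load at most $k$, where $k\geq1$, then $\mathrm{Intersect}_F$ is exactly learnable with membership and improper equivalence queries in time $n^{O(k)}$. Hence, for each constant $k$, $\mathrm{Agree}_F$ is PAC-MEMB learnable in polynomial time.*

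**Proof:** Suppose first that all experts are monotone. Given a negative point, change zeros to ones while the point stays negative, and let $t$ be the final set of zeros. If $t$ is empty, then $h\equiv0$ and we are done. Otherwise, by Lemma 2(c) and monotonicity, $t$ is exactly the set of leaves of a 0-tree of some expert.

Let $\phi(t)$ be the vector with one coordinate for each nonempty set $I$ of at most $k$ variables, equal to 1 when $I\subseteq t$. The learner files $\phi(t)$ under some variable $a\in t$. Let $W_a$ be the affine hull of the vectors filed under $a$, initially empty. The hypothesis rejects $z$ if some $W_a$ contains a vector supported on sets $I$ all of whose variables are 0 in $z$.

This hypothesis never rejects a positive point $z$. To see this, fix $a$, and choose 1-trees $P_1,\dots,P_j$ true at $z$, one for each of the $j\le k$ owners of $a$. By Lemma 2(a),
$$1+\prod_{i=1}^{j}\bigl(1+|P_i\cap t|\bigr)=1 \pmod 2$$
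for every $t$ filed under $a$. As a polynomial in the indicator bits of $t$, the left side has degree at most $k$ and no constant term, and it involves only variables that are 1 in $z$. It is therefore a linear function of $\phi(t)$. This function equals 1 throughout $W_a$, and equals 0 on any vector that would cause $z$ to be rejected.

Thus every counterexample is negative. Its vector $\phi(t)$ lies outside $W_a$, since otherwise the counterexample would have been rejected. Each counterexample therefore enlarges one of $n$ affine spaces of dimension $n^{O(k)}$.

For unknown signs, keep a set $V$ of variables whose signs are known, initially empty. Run the algorithm above, with those signs, on the restriction of $h$ that sets all other variables to 0. Given a counterexample, set its variables outside $V$ to 0 one at a time. If the label never changes, we have a counterexample for the restriction. If it changes, we have found the sign of a new variable, and we add it to $V$ and start again. There are at most $n$ restarts.

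The last assertion follows from the simulation of equivalence queries by random examples [2] and Lemma 1. □

### 3.3 Learning Agreements of Load Two

Now let $F$ have load at most two, with arbitrary signs. We are given a set $X$ of positive examples and a set $Y$ of negative examples of $h$. We will find a consistent hypothesis whose size is bounded independently of the sample. We may assume that $X$ and $Y$ are nonempty, since otherwise a constant hypothesis suffices. We may then also discard constant experts.

The algorithm maintains some partial knowledge of the formula. Each pass over the sample either produces a consistent hypothesis or *revises* this knowledge. A revision abandons the current pass and begins a new one.

**Signs and Groups:** The variables are divided into two sets, $A$ and $B$. Each variable of $A$ has a presumed sign, which may be wrong. The literals on variables of $B$, called *$B$-literals*, are partitioned into *groups*. We maintain two invariants.

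1. Both literals of each variable in $B$ have owners. Since the load is at most two, each has exactly one owner, and the two owners differ.
2. All literals in a group have the same owner.

Initially every variable is in $A$ and is presumed positive. To simplify notation, during each pass we complement variables so that all presumed signs are positive. Write $z\preceq z'$ if $z$ and $z'$ agree on $B$ and $z\le z'$ on $A$.

There are two kinds of revision.

A *sign revision* is made when we find $z\preceq z'$ with $h(z)=1$ and $h(z')=0$. Walking upward from $z$ to $z'$ then finds a variable $c\in A$ such that $\bar c$ has an owner. The first time this happens to a variable, we reverse its presumed sign. The second time, both of its literals are known to have owners. We then move it to $B$ and put each literal in a group of its own.

A *merge* combines two groups that have been found to have the same owner.

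There are at most $2n$ revisions of each kind. We stress that $h$ is never assumed to be monotone in $A$.

#### 3.3.1 Finding Part of a Certificate

We cannot test whether a partial assignment forces $h$ to be true. The next lemma provides a substitute that is adequate for the sample.

**Lemma 5** *There is a polynomial-time procedure* Core *that, given a positive point $x$, either performs a merge or returns a set $S$ of $B$-literals true at $x$ with the properties below. For $y\in Y$, let $w(y)$ be the point that agrees with $x$ on $A$ and with $y[S]$ on $B$.*

*(a) $S$ contains every $B$-literal needed at $x$.*

*(b) Each expert has a 1-tree true at $x$ containing all the literals of $S$ that it owns.*

*(c) $h(w(y))=1$ for every $y\in Y$.*

*(d) For every $y\in Y$, each $\ell\in S$ lies on a 1-tree of its owner that is true at $w(y)$.*

**Proof:** Treat each group $C$ separately. Start at $x$, go through the literals of $C$ that are true at $x$, and falsify each one if doing so keeps $h$ true. Call the result $x_C$. Let $S_C$ be the set of literals of $C$ that remain true, and let $S=\bigcup_C S_C$.

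Let $f$ be the owner of $C$. Falsifying a literal of $C$ can falsify no expert other than $f$, and cannot make $f$ true. Hence every member of $S_C$ is needed at $x_C$. For the same reason, every literal of $C$ needed at $x$ belongs to $S_C$. This proves (a).

Call a point *admissible* if it satisfies $S$ and agrees with $x$ on $A$. We claim that any negative admissible point yields a merge. Move the point toward $x$, one variable at a time, while it stays negative. Let $z$ be a point from which no further move is possible, and let $D$ be the set of literals true at $x$ and false at $z$. Then $D$ is a nonempty set of $B$-literals, disjoint from $S$, each of which repairs $z$. An expert $f$ false at $z$ therefore owns all of $D$.

If $D$ were contained in one group $C$, then $x_C$ would be obtained from $z$ by falsifying further literals of $f$. This would give $f(x_C)=0$, a contradiction. So $D$ meets two groups, and we merge them.

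We may now assume that every admissible point we query is positive. Querying the points $w(y)$ establishes (c).

For (b), query, for all groups $C$ and $C'$, the admissible point $x_{C,C'}$ obtained by making the changes of both $x_C$ and $x_{C'}$. Suppose that $\ell\in S_C$ and $\ell'\in S_{C'}$ have the same owner, where $C=C'$ is allowed. A 1-tree of this owner true at $x_{C,C'}$ is also true at $x_C$, at $x_{C'}$ and at $x$. By Lemma 2(c) it contains both $\ell$ and $\ell'$. Parts (b) and (d) of Lemma 2 now give (b).

For (d), fix $y$ and $\ell\in S_C$, and let $f$ own $\ell$. Start at $z=x_C$, where $\ell$ is needed. Consider in turn each literal $\lambda$ that is true at $w(y)$ and false at $x_C$. Query the admissible point $z[\lambda]$, and move there if $\ell$ is still needed there.

If we refuse the move, then $\lambda$ repairs $z[\bar\ell]$, where $f$ is false. So $f$ owns $\lambda$. The final point $z$ thus differs from $w(y)$ only in having some literals of $f$ false. Any 1-tree of $f$ true at $z$ contains $\ell$ and is true at $w(y)$. □

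#### 3.3.2 Separating the Ambiguous Negative Examples

For each $y\in Y$, raise variables of $A$ from 0 to 1 while the point stays negative, until no single variable can be raised. Call the result $y^*$, and let $t(y)$ be its set of zeros in $A$. Each member of $t(y)$ repairs $y^*$. By Lemma 2(c),

$$\text{every 0-tree, of any expert, that is false at }y^*\text{ contains }t(y). \tag{1}$$

The set $t(y)$ may or may not identify the expert responsible for the negative label.

**Definition 5** *A pair of distinct variables $\{a,a'\}\subseteq A$ is* decisive *if exactly one expert has the unnegated literals $a$ and $a'$ as disjoined leaves. An example $y\in Y$ is* ambiguous *if $t(y)$ contains no decisive pair.*

The algorithm does not know which pairs are decisive. Nevertheless, it can build a single separator $H_0$ that rejects all ambiguous examples.

For each $x\in X$, lower variables of $A$ while the point stays positive, until no single variable can be lowered. Call the result $x^\circ$, and let $\mu(x)$ be its set of ones in $A$. Each member of $\mu(x)$ is needed at $x^\circ$. Let $S^\circ(x)$ be the set returned by Core on $x^\circ$.

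For each $y$ with $\mu(x)\cap t(y)=\emptyset$, query $y^*[S^\circ(x)]$. The point $w(y)$ of Lemma 5 is positive and satisfies $w(y)\preceq y^*[S^\circ(x)]$, so a negative answer yields a sign revision. If there is no revision, then

$$\mu(x)\cap t(y)=\emptyset\quad\Longrightarrow\quad h\bigl(y^*[S^\circ(x)]\bigr)=1. \tag{2}$$

The separator $H_0$ has two kinds of index. In their description, $[\cdot]$ denotes the truth value of a statement.

- Each $I\subseteq A$ with $1\le|I|\le2$ is an index, labeled by one of its variables. Set $p_I(x)=[I\subseteq\mu(x)]$.
- Each pair $(I,\ell)$, with $I\subseteq A$, $0\le|I|\le2$ and $\ell$ a $B$-literal, is an index labeled by $\ell$. Set $p_{I,\ell}(x)=[I\subseteq\mu(x)]\cdot[\ell\in S^\circ(x)]$.

Its affine subspace is the hull of the vectors $p(x)$.

**Lemma 6** *If no revision occurs, then $H_0$ accepts all of $X$ and rejects every ambiguous $y\in Y$.*

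**Proof:** The vectors $p(x)$ have the supports required by Lemma 3, so $X$ is accepted. Fix an ambiguous $y$, an expert $f$ false at $y^*$, and a 0-tree $Q$ of $f$ false at $y^*$. For $x\in X$, put $r=|\mu(x)\cap t(y)|$.

We first show that $r\le2$. We may assume $|t(y)|\ge3$. By (1), each pair in $t(y)$ is disjoined in $f$. Since the pair is not decisive, it is also disjoined in a second expert. No variable has more than two owners, so this second expert is the same for all pairs; call it $g$.

Choose one 1-tree of $f$ and one of $g$, both true at $x^\circ$. Each member of $\mu(x)\cap t(y)$ is needed at $x^\circ$ and is owned only by $f$ and $g$, so it lies on one of these trees. Each tree contains at most one member of $t(y)$, by Lemma 2(b). Hence $r\le2$.

Next suppose that $r=0$. By (2), the set $S^\circ(x)$ meets $Q$. By Lemmas 5(b) and 2(a), it meets $Q$ exactly once.

Define $q_I(y)=[I\subseteq t(y)]$ and $q_{I,\ell}(y)=[I\subseteq t(y)]\cdot[\ell\in Q]$. This vector is supported on indices whose labels are false at $y$. With $e=r+\binom r2$, we have
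$$\langle p(x),q(y)\rangle=e+(1+e)\,|S^\circ(x)\cap Q|\pmod 2.$$
If $r$ is 1 or 2, then $e$ is odd and the value is 1. If $r=0$, then $e=0$ and the value is again 1. By Lemma 3, $y$ is rejected. □

#### 3.3.3 Separating the Negative Examples with a Decisive Pair

Fix a pair $\pi=\{a,a'\}\subseteq A$ for which
$$Y_\pi=\{y\in Y:\pi\subseteq t(y)\}$$
is nonempty. The algorithm performs the steps of this section for every such pair. For the analysis, assume that $\pi$ is decisive, and let $f$ be the one expert in which $a$ and $a'$ are disjoined.

For every other expert $g$ and every point $z$, parts (b) and (c) of Lemma 2 give

$$g(z[a])=g(z[a'])=1\quad\Longrightarrow\quad g(z)=1. \tag{3}$$

Call $z$ *pivotal* if both $a$ and $a'$ repair it. By (3), $f$ is the only expert false at a pivotal point. In particular, $f(y^*)=0$ for each $y\in Y_\pi$. Fix a 0-tree $Q(y)$ of $f$ false at $y^*$. By (1), it contains $t(y)$.

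Call a literal *relevant* if it lies on a 0-tree of $f$ that contains both $a$ and $a'$. All leaves of every $Q(y)$ are relevant.

**Choosing Directions:** We would like to know which literal of each variable in $B$ belongs to $f$. Queries may not reveal this, but it is enough to rule out one of the two as relevant. We build a set $L$ of $B$-literals, at most one per variable, whose negations are not relevant. Let $U$ be the set of variables of $B$ not mentioned in $L$. Initially $L$ is empty.

For $x\in X$ and $y\in Y_\pi$, let $y^x$ be the point that agrees with $x$ on $U$ and with $y^*$ elsewhere. Call a point *good for $y$* if every member of $t(y)$ repairs it. The point $y^*$ is good for $y$, and every good point is pivotal.

While some $y^x$ is not good for $y$, walk from $y^*$ to $y^x$. This finds a good point $z$ and a literal $\ell$ on $U$ such that $z'=z[\ell]$ is not good. Then apply one of the following rules.

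1. If $z'$ is not pivotal, add $\ell$ to $L$.
2. If $z'$ is pivotal, choose $b\in t(y)$ with $h(z'[b])=0$. Query $z'[\{a,b\}]$ and $z'[\{a',b\}]$. These lie above the positive points $z'[a]$ and $z'[a']$, so a negative answer yields a sign revision. If both are positive, add $\bar\ell$ to $L$.

Each addition removes a variable from $U$, so the loop ends after at most $n$ additions.

**Lemma 7** *Suppose that $\pi$ is decisive and no revision occurs. When the loop ends, every $y^x$ is good for $y$, and the negation of each literal in $L$ is not relevant.*

**Proof:** The first assertion is the stopping condition.

In rule 1, suppose first that $h(z')=1$. Then $f$ owns $\ell$, so $\bar\ell$ is not a leaf of $f$. Otherwise, by the symmetry between $a$ and $a'$, we may assume that $h(z'[a])=0$. Then $\bar\ell$ is needed at $z[a]$. If its unique owner is not $f$, it is not relevant. If its owner is $f$, then both $\bar\ell$ and $a$ lie on every 1-tree of $f$ true at $z[a]$. They are therefore conjoined, and again $\bar\ell$ is not relevant.

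In rule 2, apply (3) at $z'[b]$. Every expert other than $f$ is true there, so $f(z'[b])=0$. Since $f(z[b])=1$, the expert $f$ owns $\bar\ell$. Hence $\ell$ is not relevant. □

**Preparing the Positive Examples:** Let $A_\pi=\bigcup_{y\in Y_\pi}t(y)$. By (1), every variable of $A_\pi$ occurs unnegated in $f$. Every other variable of $A$ is 1 in $y^*$ for all $y\in Y_\pi$.

For each $x\in X$, first set all variables of $A\setminus A_\pi$ to 1. If the result is negative, make a sign revision. Otherwise, falsify literals of $L$ while the point stays positive, until every literal of $L$ that remains true is needed. Call the result $x'$, and let $S(x)$ be the set returned by Core on $x'$.

By Lemma 5(a), $S(x)$ contains every literal of $L$ true at $x'$. By Lemma 5(b), we may fix a 1-tree $P(x)$ of $f$, true at $x'$, that contains every literal of $S(x)$ owned by $f$.

The algorithm knows neither $P(x)$ nor $Q(y)$. The next lemma shows that it has nevertheless observed their common leaf on at least one side.

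**Lemma 8** *Suppose that $\pi$ is decisive and no revision occurs. For all $x\in X$ and $y\in Y_\pi$, the common leaf of $P(x)$ and $Q(y)$ belongs to $S(x)\cup t(y)$. Consequently,*
$$|P(x)\cap t(y)|+|S(x)\cap Q(y)|=1. \tag{4}$$

**Proof:** Write $P,Q,S,t$ for these four sets, and let $w(y)$ be the point of Lemma 5 associated with $x'$. From the two properties of $A_\pi$ noted above, we obtain:

$(\ast)$ A leaf of $f$ on a variable of $A$ that is false at $y^*$ either belongs to $t$ or is also false at $x'$.

Suppose that the common leaf $u$ is not in $S\cup t$. Let $v$ be the highest node, on the path from $u$ to the root, whose subtree has no leaf in $S\cup t$. Then $v$ lies on both $P$ and $Q$. It is not the root, because $a\in t$. The sibling of $v$ therefore has a leaf in $t$ or a leaf in $S$.

*Case 1: the sibling has a leaf $b\in t$.* Both $v$ and its sibling lie on $Q$, so their parent is an OR gate. The point $y^x$ is good for $y$, so $f$ is false there and $b$ repairs it. Thus $b$ lies on a 0-tree of $f$ false at $y^x$. This tree contains the parent, and hence contains $v$. So $v$ is false at $y^x$.

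We obtain a contradiction by showing that every leaf $\lambda$ of $P$ in the subtree of $v$ is true at $y^x$. Such a leaf is true at $x'$ and belongs to neither $S$ nor $t$. It is also relevant. Indeed, the subtree of $v$ contains neither $a$ nor $a'$, so we may replace the part of $Q$ in this subtree by a 0-tree of $v$ through $\lambda$. There are three possibilities.

- If the variable of $\lambda$ is in $A$, then $\lambda$ is true at $y^*$ by $(\ast)$, and so at $y^x$.
- If the variable is in $U$, then $x'$, $x$ and $y^x$ agree on it, so $\lambda$ is true at $y^x$.
- If the variable is mentioned in $L$, then $\lambda\in L$ by Lemma 7. Being true at $x'$, it would belong to $S$. So this possibility does not arise.

*Case 2: the sibling has a leaf $\ell\in S$.* Both $v$ and its sibling lie on $P$, so their parent is an AND gate. By Lemma 5(d), $\ell$ lies on a 1-tree of $f$ true at $w(y)$. This tree contains the parent, and hence contains $v$. So $v$ is true at $w(y)$.

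On the other hand, let $\lambda$ be a leaf of $Q$ in the subtree of $v$. It is false at $y^*$ and belongs to neither $S$ nor $t$.

- If its variable is in $A$, then $\lambda$ is false at $x'$ by $(\ast)$, and so at $w(y)$.
- If its variable is in $B$, then $\lambda$ is false at $y[S]$, and so at $w(y)$.

Hence $v$ is false at $w(y)$, a contradiction.

Finally, $P\cap t$ and $S\cap Q$ are disjoint subsets of $P\cap Q=\{u\}$, and one of them contains $u$. This gives (4). □

**The Linear System:** Each term of (4) involves only one set that the algorithm does not know. Let $\widetilde S(x)$ be the set of members of $S(x)$ that are true at the original example $x$. The omitted members are negations of literals in $L$. By Lemma 7 they lie on no $Q(y)$, so (4) also holds with $\widetilde S(x)$ in place of $S(x)$.

Introduce an unknown $\alpha_{x,c}$ for each $x\in X$ and $c\in A_\pi$, and an unknown $\beta_{y,\ell}$ for each $y\in Y_\pi$ and $B$-literal $\ell$. Consider the following system over $\mathbb F_2$:

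$$
\begin{aligned}
\alpha_{x,c}&=0 &&\text{if $c$ is false at $x$},\\
\beta_{y,\ell}&=0 &&\text{if $\ell$ is true at $y$},\\
\sum_{c\in t(y)}\alpha_{x,c}+\sum_{\ell\in\widetilde S(x)}\beta_{y,\ell}&=1 &&\text{for all $x\in X$ and $y\in Y_\pi$}.
\end{aligned}\tag{5}
$$

If $\pi$ is decisive, then $\alpha_{x,c}=[c\in P(x)]$ and $\beta_{y,\ell}=[\ell\in Q(y)]$ form a solution. The first line holds because $x'$ and $x$ agree on $A_\pi$. The second holds because $y^*$ and $y$ agree on $B$. The third is (4).

Conversely, whether or not $\pi$ is decisive, any solution gives a separator $H_\pi$. Its indices are the variables of $A_\pi$ and the $B$-literals, each labeled by itself. Apply Lemma 3 with
$$p(x)=\bigl(\alpha_{x,\cdot}\,,\ \mathbf 1_{\widetilde S(x)}\bigr),\qquad q(y)=\bigl(\mathbf 1_{t(y)}\,,\ \beta_{y,\cdot}\bigr).$$
It follows that $H_\pi$ accepts all of $X$ and rejects all of $Y_\pi$.

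**The Full Algorithm:** Figure 1 collects the steps.

```
LearnIntersection(X, Y)

/* X and Y are the positive and negative examples.   */
/* After any sign revision or merge, go to step 3.   */

1. If X or Y is empty, return a consistent constant.
2. Put all variables in A, presumed positive. Let B be empty.
3. Compute y* and t(y) for each y in Y.
4. Build H_0 as in Section 3.3.2.
5. For each pair π of variables of A with Y_π nonempty:
   (a) Compute the set L.
   (b) For each x in X, compute x' and S(x) := Core(x').
   (c) If system (5) has a solution, build H_π from one.
6. Return the conjunction of the separators built in this pass.
```

Figure 1: Finding a consistent hypothesis for an intersection of load two.

**Theorem 9** *The class of intersections of read-once formulas in which each variable occurs in at most two formulas is PAC-MEMB learnable from*
$$m=O\!\left(\frac{n^6+\log(1/\delta)}{\epsilon}\right)$$
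*random examples, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** We show that LearnIntersection is efficient, that its output is consistent with the sample, and that its output is short.

Every revision is justified by the answers to queries, whether or not the current pair is decisive. The invariants therefore always hold, and there are at most $4n+1$ passes. A pass considers $O(n^2)$ pairs. For each pair it makes at most $n$ additions to $L$ and at most $m$ calls to Core. It then solves a linear system with $O(mn)$ unknowns and $O(m^2+mn)$ equations. The total time is polynomial in $m$ and $n$.

Consider the last pass, in which no revision occurs. Every separator built in this pass accepts all of $X$. An ambiguous $y\in Y$ is rejected by $H_0$, by Lemma 6. Any other $y\in Y$ belongs to $Y_\pi$ for some decisive pair $\pi$. For that pair the system (5) is solvable, and $H_\pi$ rejects $y$. So the output is consistent with the sample.

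The separator $H_0$ has $O(n^3)$ indices, and each of the $O(n^2)$ others has $O(n)$ indices. The output thus belongs to a fixed class of $2^{O(n^6)}$ efficiently evaluable hypotheses. A hypothesis with error greater than $\epsilon$ is consistent with $m$ random examples with probability at most $e^{-\epsilon m}$. A union bound over the class, as in Occam's razor [6], completes the proof. □

Applying Lemma 1 gives the result for consistently ignorant teachers.

**Corollary 10** *Unions and agreements of read-once formulas of load at most two are PAC-MEMB learnable in polynomial time. In particular, the intersection, the union and the agreement of any two read-once formulas are so learnable.*

## 4 A Negative Result

Angluin and Kharitonov [4] proved that Boolean formulas cannot be predicted with membership queries in polynomial time, assuming the intractability of any one of the following: inverting RSA, deciding quadratic residuosity modulo a composite, or factoring Blum integers.

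We use this to show that the hypotheses of Corollary 10 cannot simply be dropped. Part (a) below is essentially their result on read-thrice formulas, restated for agreements.

**Theorem 11** *Under any of these assumptions, none of the following classes is PAC-MEMB learnable in polynomial time:*

*(a) intersections of three read-once formulas, and agreements of four read-once formulas with load at most three;*

*(b) intersections of two read-once formulas, and agreements of load at most two, when the formulas may also use a gate testing whether three inputs are all equal.*

**Proof:** Let $\varphi$ be a formula with at most $s$ leaves, with negations pushed to the leaves. Replace each variable $x_i$ by copies $x_{i,1},\dots,x_{i,2s}$. Let $f_1$ be $\varphi$ with a different copy at each leaf. With second subscripts taken modulo $2s$, let
$$f_2=\bigwedge_{i}\bigwedge_{j=1}^{s}(\bar x_{i,2j-1}\vee x_{i,2j}),\qquad f_3=\bigwedge_{i}\bigwedge_{j=1}^{s}(\bar x_{i,2j}\vee x_{i,2j+1}).$$
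All three formulas are read-once. The clauses of $f_2$ and $f_3$ form a cycle of implications through the copies of each variable, so $f_2\wedge f_3$ holds exactly when the copies agree.

We can therefore simulate a teacher for $f_1\wedge f_2\wedge f_3$ using one for $\varphi$. Random examples are obtained by copying bits. A membership query is answered 0 if some copies disagree, and is otherwise passed to the teacher for $\varphi$. A hypothesis for the intersection then predicts $\varphi$ with the same error. If we add the constant 1 as a fourth expert, the agreement is 1 on this intersection and "?" elsewhere. This proves (a).

For (b), replace each variable of $f_1\wedge f_2\wedge f_3$ by three new copies, using a different copy in each of the three formulas. The conjunction becomes a single read-once formula $g_1$. Let $g_2$ be the conjunction of the equality tests on the triples of copies. The same simulation applies to $g_1\wedge g_2$ and to the agreement of $\{g_1,g_2,1\}$. □
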